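# Small active sets in optimal control problems with state and control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study an elliptic optimal control problem with constant bounds $u_a<y_a<0<y_b<u_b$ when the upper state constraint has just become active. The bound $y_b$ lies $\varepsilon$ below the maximum of the state that would be optimal without it, and this maximum is assumed to be unique and nondegenerate. In three dimensions the active set has diameter of order $\varepsilon$. After rescaling, its convex hull converges to a possibly flat ellipsoid, and the multiplier converges to the equilibrium measure. If the control constraint was strictly active at the maximum, a hole opens in the control-active set and converges to a confocal ellipsoid. In two dimensions the active set and the hole are exponentially small in $1/\varepsilon$. For distinct principal curvatures and a Hölder continuous target, the active set is a single arc. In the plane, linear finite elements on quasi-uniform meshes miss the hole for mesh sizes between $o(\varepsilon^2)$ and an exponentially small threshold. They produce nested active sets although the true ones are disjoint.

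**Mathematics Subject Classification (2020)** Primary 49K20; Secondary 35R35 · 31B15 · 65N30

## 1 Introduction

This paper is concerned with the active sets of the problem of minimizing

$$J(y,u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2 \tag{1.1}$$

subject to

$$-\Delta y+y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma, \tag{1.2}$$

and

$$u_a\le u\le u_b\ \text{ a.e. in }\Omega,\qquad y_a\le y\le y_b\ \text{ in }\Omega. \tag{1.3}$$

We write $U_{ad}$ for the set of controls between $u_a$ and $u_b$. The following hypothesis is in force throughout.

**Assumption 1** $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex polygon or polyhedron with boundary $\Gamma$. Further, $y_d\in L^2(\Omega)$, $\alpha>0$, and the bounds are constants with $u_a<y_a<0<y_b<u_b$.

Rösch and Wachsmuth [17] derived a-posteriori error estimates for (1.1)–(1.3). Their second numerical example satisfies Assumption 1. They report that the computed active set of the upper state constraint lies inside that of the upper control constraint. This is surprising, since the control then acts with full strength exactly where the state has to be held down. We ask whether the undiscretized problem behaves in this way and, if it does not, what its active sets look like.

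We first show that such a nesting is very restrictive. If $u=u_b$ on a neighbourhood of $\{y=y_b\}$ that has no holes, then the upper state constraint is redundant (Theorem 2.3).

Our main results describe what happens instead when $y_b$ is lowered by $\varepsilon$ below a unique nondegenerate maximum of the state, at a point where the control constraint is strictly active. The control leaves its bound in a small hole around the state-active set.

- For $n=3$, both sets have size of order $\varepsilon$. Their limit shapes are **confocal ellipsoids**, determined by an explicit complementarity problem for a $3\times3$ matrix (Theorem 4.1).
- For $n=2$, the two sets live on two different **exponentially small scales**, and the hole is asymptotically a disc. If the principal curvatures at the maximum differ and $y_d$ is Hölder continuous, the state-active set is **a single arc** (Theorem 4.3).
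- For $n=2$, discrete solutions on quasi-uniform meshes show nested active sets down to exponentially small mesh sizes (Theorem 5.1).

The statements on the state-active set also hold if the control constraint is inactive at the maximum.

Earlier work on state constraints mostly treats the geometry of the active sets as a hypothesis. Bergounioux and Kunisch [3] describe the multiplier when the active set is assumed to be regular. For mixed constraints, separation of the active sets is assumed in [1]. Casas, Mateos and Vexler [7] prove boundedness of the adjoint state for regular bounds, but do not determine the active set. The closest results known to us come from the mechanics of plates and are due to Galin [13] and Argatov [2]. We discuss them at the end of Sect. 4.

The paper is organized as follows. Section 2 treats the optimality system and nested active sets. Section 3 provides a local expansion of the state and a comparison argument. The main theorems are proved in Sect. 4, and the discretization is studied in Sect. 5.

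## 2 Optimality system and nested active sets

### 2.1 The optimality system

Let $A=-\Delta+I$, and let $G:L^2(\Omega)\to H^2(\Omega)\cap H^1_0(\Omega)$ be its inverse. By duality, $G$ extends to measures. The extension is bounded into $W^{1,1}_0(\Omega)$ and maps weak\* convergent sequences to sequences that converge in $L^2(\Omega)$. Let $P$ be the projection of $\mathbb R$ onto $[u_a,u_b]$, and put $K_i=\{y=y_i\}$ for $i\in\{a,b\}$.

The zero control is a Slater point. Hence the problem has a unique solution $(y,u)$. Among feasible pairs it is characterized by the existence of measures $\nu_a,\nu_b\ge0$ with

$$u=P(q),\qquad q=G\big(\alpha^{-1}(y_d-y)+\nu_a-\nu_b\big),\qquad \operatorname{supp}\nu_i\subset K_i, \tag{2.1}$$

see [6] and [17, Theorem 2.3]. In the notation of [17], $q=-\bar p/\alpha$ and $\nu_i=\bar\mu_i/\alpha$. Since $u$ is bounded, $y\in C^1(\Omega)$.

Let $\Phi(x)=-\frac1{2\pi}\log|x|$ for $n=2$ and $\Phi(x)=\frac1{4\pi|x|}$ for $n=3$. We write $\Phi(r)$ for its value on $|x|=r$. For a finite measure $\nu\ge0$ with compact support, let $U^\nu=\Phi*\nu$. We use three classical facts [15, 16].

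* **(P1)** $U^\nu$ is lower semicontinuous, and every point where it is finite is a Lebesgue point.
* **(P2)** If $\nu\ne0$ and $U^\nu\le c$ on $\operatorname{supp}\nu$, then $U^\nu\le c$ in $\mathbb R^n$.
* **(P3)** If $U^\nu$ is finite on $\operatorname{supp}\nu$, then $\nu$ is an increasing limit of measures with continuous potentials. It then charges no point and, for $n=3$, no smooth curve.

The function $q-U^{\nu_a}+U^{\nu_b}$ belongs to $H^2_{loc}(\Omega)$ and is therefore continuous. This defines $q$ and $u=P(q)$ at every point. Moreover, $q$ is continuous on $\bar\Omega\setminus(K_a\cup K_b)$ and vanishes on $\Gamma$.

The next lemma adapts an argument known for plates [4] and for state constraints [7].

**Lemma 2.1** *If $x\in K_b$, then $q(x)\ge y_b$ and $\liminf_{z\to x}q(z)\ge y_b$. If $x\in K_a$, then $q(x)\le y_a$ and $\limsup_{z\to x}q(z)\le y_a$.*

*Proof* By symmetry it suffices to consider $x\in K_b$. Near $x$ we have $q=f-U^\nu$, where $f$ is continuous and $\nu$ is the restriction of $\nu_b$ to $\bar B_{1/4}(x)$. If $q(x)<y_b$, then (P1) gives $\Delta y=y-P(q)\ge c>0$ near $x$. This is impossible at a maximum of $y$.

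Let $\eta>0$ and $c=f(x)-y_b+\eta$. By the first part, $U^\nu\le c$ on $K_b\cap B$ for a small ball $B$ about $x$. Take $\nu_j\uparrow\nu$ as in (P3), so that $U^{\nu_j}\uparrow U^\nu$ in $B$. The continuous functions $(U^{\nu_j}-c)^+$ are harmonic where they are positive, hence subharmonic in $B$. Their mean value inequality passes to the limit. With $r=|z-x|$ we get

$$(U^\nu(z)-c)^+\le \frac{1}{|B_r|}\int_{B_{2r}(x)}|U^\nu-U^\nu(x)|.$$

The right-hand side tends to zero by (P1), and $\eta$ was arbitrary. □

We need the following auxiliary result in order to pass to limits in (2.1).

**Lemma 2.2** *The triple $(q,\nu_a,\nu_b)$ is uniquely determined.*

*Proof* Let $q$ and $q'$ both satisfy (2.1). Almost everywhere on $K_i$ we have $u=y_i\in(u_a,u_b)$, and thus $q=q'$.

Let $O$ be a component of $\Omega\setminus(K_a\cup K_b)$. In $O$ the control is continuous and $q-q'$ is analytic. If $u$ takes a value in $(u_a,u_b)$ there, then $q=q'$ on an open subset and hence in $O$.

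Otherwise we may assume $u\equiv u_b$ in $O$. Then $\bar O\cap\Gamma=\emptyset$, because $q=0$ on $\Gamma$, and $y$ is strictly superharmonic in $O$. Its minimum over $\bar O$ is less than $y_b$ and is attained on $\partial O$, so $\partial O$ meets $K_a$. Choose a point of $O$ that is closer to $K_a$ than to $K_b\cup\Gamma$. The largest ball in $O$ about this point touches $K_a$. Hopf's lemma gives $\nabla y\ne0$ at the touching point, which is an interior minimum of $y$. This is a contradiction.

Hence $q=q'$ a.e. This determines $\nu_a-\nu_b$, and the two measures have disjoint supports. □

### 2.2 Nested active sets

**Theorem 2.3** *Let $u=u_b$ a.e. in an open set $D$ with $K_b\subset D\subset\Omega$. If $\nu_b\neq0$, then $K_b$ contains a closed analytic hypersurface that encloses a set of positive measure on which $u<u_b$. In particular, if $\mathbb R^n\setminus D$ is connected, then $\nu_b=0$, and the upper state constraint can be removed without changing the solution.*

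*Proof* The state is analytic in $D$. At $x\in K_b$ we have $\Delta y=y_b-u_b<0$, so we may assume $\partial_{nn}y(x)<0$. Near $x$, the set $K_b$ is then contained in the connected analytic hypersurface $\Sigma=\{\partial_ny=0\}$.

There are two cases. If $y\equiv y_b$ on $\Sigma$, then $K_b$ is a hypersurface near $x$, and we call $x$ regular. Otherwise $K_b\cap\Sigma$ is the zero set of a nontrivial analytic function on $\Sigma$. It is then covered by countably many submanifolds of dimension $n-2$, and no point near $x$ is regular.

Thus the regular points form a compact hypersurface without boundary. By Lemma 2.1 and (P3), $\nu_b$ does not charge the other points. If $\nu_b\ne0$, a component of this hypersurface therefore bounds a domain $O\Subset\Omega$. If $u=u_b$ held a.e. in $O$, then $y$ would be strictly superharmonic there with boundary value $y_b$, contradicting $y\le y_b$. Consequently $O\not\subset D$, and $\partial O$ disconnects $\mathbb R^n\setminus D$.

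The last assertion follows because (2.1) is sufficient for optimality. □

**Remark 2.4** The exceptional case occurs. Let $\Sigma\subset\Omega$ be a sphere, and let $z$ be the radial solution of $Az=u_b$ with $z=y_b$ and $\nabla z=0$ on $\Sigma$. For large $u_b$ it decreases to $-y_b$ on both sides within a thin shell. Let $\theta$ be smooth and convex with $\theta(t)=t^+$ for $|t|\ge y_b/2$. Put $y=\theta(z)$ in the shell and $y=0$ elsewhere. Then

$$Ay\le\theta(z)+\theta'(z)(u_b-z)\le\theta(u_b)=u_b .$$

Set $q=Ay+\zeta\operatorname{dist}(\cdot,\Sigma)$, where $\zeta\ge0$ is a cut-off function supported in $\{y>y_b/2\}$ and equal to one near $\Sigma$. For sufficiently negative $u_a$, (2.1) holds with $\nu_a=0$, $\nu_b=2\mathcal H^{n-1}|_\Sigma$ and $y_d=y+\alpha(Aq+\nu_b)\in L^\infty(\Omega)$.

## 3 Activation of the state constraint

Let $(y_0,u_0,q_0)$ belong to the problem without the upper state constraint. The lower state constraint may be active. Outside $\{y_0=y_a\}$ the control $u_0$ is locally Hölder continuous, so $y_0$ is of class $C^2$ there.

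**Assumption 2** The maximum $b_0$ of $y_0$ over $\bar\Omega$ is attained at a single point $x_0\in\Omega$, and $H=-D^2y_0(x_0)$ is positive definite.

From now on we impose this assumption and take $y_b=b_0-\varepsilon$ with small $\varepsilon\ge0$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $H$. We choose coordinates with $H=\operatorname{diag}(\lambda_i)$. The state equation gives $\operatorname{tr}H=u_0(x_0)-b_0$. Hence $0<b_0<u_0(x_0)\le u_b$, and

$$d:=q_0(x_0)-u_0(x_0)\ge0 .$$

The case $d>0$ means that the upper control constraint is strictly active at $x_0$.

Every pair $(H,d)$ occurs. To see this, repeat the construction of Remark 2.4 with small $y_b=b_0$, with $u_b=b_0+\operatorname{tr}H$ and $z=b_0+\sum_i\lambda_i(1-\cosh (x-x_0)_i)$, and put $q_0=A\theta(z)+d\zeta$.

We denote the solution by $(y_\varepsilon,u_\varepsilon,q_\varepsilon)$, its upper active set by $K_\varepsilon$, and the upper multiplier by $\nu_\varepsilon$. The mass of this multiplier is $m_\varepsilon=\nu_\varepsilon(\Omega)$. By Lemma 2.2, $m_0=0$. Constants $c,C>0$ are independent of $\varepsilon$, and $o(1)$ refers to $\varepsilon\to0$, uniformly in space.

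### 3.1 The mass of the multiplier

Put $|||v|||^2=\|v\|_{L^2}^2+\alpha^{-1}\|Gv\|_{L^2}^2$. Let $\mathcal C$ be the cone of all $v\in L^2(\Omega)$ with $v\ge0$ on $\{u_0=u_a\}$, $v\le0$ on $\{u_0=u_b\}$, and $v=0$ on $\{u_0\ne q_0\}$.

**Lemma 3.1** *We have $c\varepsilon\le m_\varepsilon\le C\varepsilon$, and $(u_\varepsilon,q_\varepsilon)\to(u_0,q_0)$ in $L^2(\Omega)^2$. If $y_0>y_a$ in $\Omega$, then*

$$\lim_{\varepsilon\to0}\frac{m_\varepsilon}{\varepsilon}=\kappa:=\min\big\{|||v|||^2:\ v\in\mathcal C,\ (Gv)(x_0)\le-1\big\}.$$

*Proof* Let $j(u)=\alpha^{-1}J(Gu,u)$ and $\vartheta(\varepsilon)=j(u_\varepsilon)-j(u_0)$. By (2.1),

$$j(u_\varepsilon+v)-j(u_\varepsilon)=(u_\varepsilon-q_\varepsilon,v)+\langle\nu_{a,\varepsilon}-\nu_\varepsilon,Gv\rangle+\tfrac12|||v|||^2 . \tag{3.1}$$

The choice $v=u_{\varepsilon'}-u_\varepsilon$ yields

$$\vartheta(\varepsilon')-\vartheta(\varepsilon)\ge m_\varepsilon(\varepsilon'-\varepsilon)+\tfrac12|||u_{\varepsilon'}-u_\varepsilon|||^2 . \tag{3.2}$$

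Since $\varepsilon\le(y_0-y_\varepsilon)(x_0)\le C\|u_\varepsilon-u_0\|_{L^2}$, we obtain $m_\varepsilon\varepsilon\ge\vartheta(\varepsilon)\ge c\varepsilon^2$.

By Lemma 2.1, $q_0<0$ near $\{y_0=y_a\}$. Hence $\{q_0\ge b_0\}$ is a compact subset of the open set $\{q_0>0\}$, and it contains $x_0$. Take $\zeta\in C_c^\infty(\{q_0>0\})$ equal to one near this compact set, and put

$$v=-2A\big(\zeta e^{(x-x_0)_1}\big).$$

The operator $A$ annihilates the exponential. So $v$ is supported in $\{0<q_0<b_0\}$, where $u_0=q_0$ stays away from both control bounds. Moreover, $(Gv)(x_0)=-2$ and $Gv=0$ near $\{y_0=y_a\}$. Therefore $u_0+\varepsilon v$ is feasible for small $\varepsilon$, and (3.1) gives $\vartheta(\varepsilon)\le C\varepsilon^2$. Now (3.2) shows that $\|u_\varepsilon-u_0\|_{L^2}\le C\varepsilon$ and $m_\varepsilon\varepsilon\le\vartheta(2\varepsilon)\le C\varepsilon^2$.

Taking $v=-u_\varepsilon$ in (3.1) bounds the masses of $\nu_{a,\varepsilon}$. Every weak\* cluster point satisfies (2.1) for $\varepsilon=0$, so $q_\varepsilon\to q_0$ by Lemma 2.2.

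Finally, let $y_0>y_a$. The directions $v\in\mathcal C$ with $u_0+tv\in U_{ad}$ for small $t>0$ are dense in $\mathcal C$. If such a direction satisfies $(Gv)(x_0)<-1$, then $u_0+\varepsilon v$ is feasible for small $\varepsilon$. Hence $\limsup\vartheta(\varepsilon)/\varepsilon^2\le\kappa/2$.

Conversely, the bounded family $v_\varepsilon=(u_\varepsilon-u_0)/\varepsilon$ satisfies $(Gv_\varepsilon)(x_0)\le-1$ and $0\le(u_0-q_0,v_\varepsilon)\le C\varepsilon$. Its weak cluster points are therefore admissible in the definition of $\kappa$. It follows that $\vartheta(\varepsilon)/\varepsilon^2\to\kappa/2$. To conclude, use (3.2) with $\varepsilon'=(1\pm\eta)\varepsilon$ and let $\eta\to0$. □

### 3.2 Local expansion of the state

Fix $R>0$ such that $\bar B_{4R}(x_0)\subset\{y_0>0\}$. If $d>0$, we also require $q_0\ge u_b+d/2$ on this ball. Let $x_\varepsilon$ be the barycentre of $\nu_\varepsilon$, and set

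$$\delta_\varepsilon=\max_{x\in K_\varepsilon}|x-x_\varepsilon|,\qquad U_\varepsilon=U^{\nu_\varepsilon},\qquad f_\varepsilon=q_\varepsilon+U_\varepsilon,\qquad w_\varepsilon=y_b-y_\varepsilon\ge0 .$$

Since $y_\varepsilon\to y_0$ uniformly, $K_\varepsilon$ shrinks to $x_0$. By Lemma 2.1 and (P3), $\nu_\varepsilon$ has no atoms. Thus $0<\delta_\varepsilon\le\operatorname{diam}K_\varepsilon\le2\delta_\varepsilon$.

In $B_{4R}(x_0)$ we have $-\Delta f_\varepsilon=\alpha^{-1}(y_d-y_\varepsilon)-q_\varepsilon$. Lemma 3.1 and interior $H^2$-regularity give

$$f_\varepsilon\to q_0,\quad y_\varepsilon\to y_0\quad\text{in }C^{0,1/2}(\bar B_{3R}(x_0)). \tag{3.3}$$

By Lemma 2.1, $U_\varepsilon\le f_\varepsilon-y_b$ on $K_\varepsilon$. So (P2) implies

$$U_\varepsilon\le d+\operatorname{tr}H+o(1)\quad\text{in }\mathbb R^n. \tag{3.4}$$

The control constraints enter through the function $g(t)=u_0(x_0)-P(q_0(x_0)-t)$. For $t\ge0$,

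$$g(t)=\min\{(t-d)^+,\Lambda\},\qquad \Lambda:=u_0(x_0)-u_a>\operatorname{tr}H .$$

The functions $g_\varepsilon(t)=P(f_\varepsilon(x_\varepsilon))-P(f_\varepsilon(x_\varepsilon)-t)$ are 1-Lipschitz, vanish at zero, and converge uniformly to $g$.

For $\psi\in L^2_{loc}(\mathbb R^n)$ with $\psi=O(1/|z|)$ at infinity, define

$$\mathcal N\psi(\xi)=\int\Big[\Phi(\xi-z)-\chi_{\{|z|>1\}}\big(\Phi(z)-\xi\cdot\nabla\Phi(z)\big)\Big]\psi(z)\,dz .$$

The bracket is $O(|\xi|^2|z|^{-n})$ for $|z|\ge1+2|\xi|$. Splitting the integral at this radius shows that $\mathcal N\psi$ is continuous, solves $-\Delta\mathcal N\psi=\psi$, and is $O(|\xi|\log|\xi|)$ at infinity. It also gives

$$\|\mathcal N\psi\|_{L^\infty(B_2)}\le C\Big(\|\psi\|_{L^2(B_2)}+\sup_{|z|\ge2}|z||\psi(z)|\Big). \tag{3.5}$$

If $\psi_k\to\psi$ in $L^2_{loc}$ and $|\psi_k|\le C/|z|$ outside a fixed ball, then $\mathcal N\psi_k\to\mathcal N\psi$ locally uniformly.

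For $r>0$ we use the variable $\xi=(x-x_\varepsilon)/r$. Let $K_\varepsilon^r$ and $\sigma_\varepsilon^r$ be the images of $K_\varepsilon$ and $\nu_\varepsilon/m_\varepsilon$ in this variable, and let $w_\varepsilon^r(\xi)=r^{-2}w_\varepsilon(x_\varepsilon+r\xi)$.

**Lemma 3.2** *There are symmetric matrices $H_\varepsilon\to H$ with the following property. For $0<r\le R/4$ there is an affine function $\ell$, depending on $\varepsilon$ and $r$, such that*

$$\Big|w_\varepsilon^r(\xi)-\ell(\xi)-\tfrac12\xi\cdot H_\varepsilon\xi-\mathcal N\psi_\varepsilon^r(\xi)\Big|\le Cr^{1/2}|\xi|^{5/2}\qquad\text{for }|\xi|\le \frac R{2r}.$$

*Here $\psi_\varepsilon^r=\chi_{B_{R/r}}\,g_\varepsilon\big(U_\varepsilon(x_\varepsilon+r\,\cdot)\big)$, and $C$ is independent of $r$.*

*Proof* Put $v_\varepsilon=w_\varepsilon-\Phi*\big(\chi_{B_R(x_\varepsilon)}g_\varepsilon(U_\varepsilon)\big)$. Since $|g_\varepsilon(U_\varepsilon)|\le|U_\varepsilon|\to0$ in $L^2(\Omega)$, we have $v_\varepsilon\to b_0-y_0$ uniformly. In $B_R(x_\varepsilon)$,

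$$\Delta v_\varepsilon=P(f_\varepsilon-U_\varepsilon)-P(f_\varepsilon(x_\varepsilon)-U_\varepsilon)+P(f_\varepsilon(x_\varepsilon))-y_\varepsilon .$$

By (3.3), this differs from a bounded constant by at most $C|x-x_\varepsilon|^{1/2}$. We apply the pointwise Schauder estimate, which is obtained by subtracting from $\Phi(x-z)$ its second order Taylor polynomial at $x=x_\varepsilon$. It gives quadratic polynomials $Q_\varepsilon$ with bounded coefficients and

$$|v_\varepsilon-Q_\varepsilon|\le C|x-x_\varepsilon|^{5/2}\quad\text{in }\bar B_{R/2}(x_\varepsilon).$$

Every cluster point of $Q_\varepsilon$ is thus the Taylor polynomial of $b_0-y_0$ at $x_0$. Hence $H_\varepsilon:=D^2Q_\varepsilon\to H$. The claim follows by rescaling, because $\Phi*\psi-\mathcal N\psi$ is affine for compactly supported $\psi$. □

### 3.3 Comparison with ellipsoids

Let $\mathcal P$ be the set of compactly supported probability measures with barycentre zero. Let $\Theta(x)=\frac1{8\pi}|x|^2(\log|x|-1)$, so that $\Delta\Theta=-\Phi$ in the plane. For $\sigma\in\mathcal P$ we set

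$$\hat g=g,\quad F_\sigma=\mathcal N[g(U^\sigma)]\quad(n=3),\qquad\qquad \hat g(t)=t,\quad F_\sigma=\Theta*\sigma\quad(n=2).$$

In both cases $-\Delta F_\sigma=\hat g(U^\sigma)$. Up to an affine function, $F_\sigma-F_{\sigma'}$ equals $\mathcal N[\hat g(U^\sigma)-\hat g(U^{\sigma'})]$. For $n=2$ this follows from Liouville's theorem, since $\Theta*(\sigma-\sigma')=O(\log|\xi|)$. The measure $\sigma-\sigma'$ annihilates affine functions, and $\hat g$ is nondecreasing and 1-Lipschitz. Fubini's theorem therefore gives

$$\int(F_\sigma-F_{\sigma'})\,d(\sigma-\sigma')=\int\big(\hat g(U^\sigma)-\hat g(U^{\sigma'})\big)(U^\sigma-U^{\sigma'})\,d\xi\ \ge\ \|\hat g(U^\sigma)-\hat g(U^{\sigma'})\|^2_{L^2(\mathbb R^n)}. \tag{3.6}$$

Let $S$ be a symmetric positive semidefinite matrix, with $S\ne0$ if $n=2$. Define

$$E_S=S^{1/2}\bar B_1,\qquad v_S(t)=\det(S+tI)^{1/2}.$$

Let $\sigma_S\in\mathcal P$ be the image under $S^{1/2}$ of the normalized surface measure on $\partial B_1$. Its matrix of second moments is $S/n$. Its support is $\partial E_S$, the boundary in $\mathbb R^n$, which is all of $E_S$ if $S$ is singular.

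It is classical that $\sigma_S$ is the equilibrium measure of $E_S$; see [14, Chap. VII], the singular cases being limits. More precisely, $U^{\sigma_S}$ has a constant value $V_S(t)$ on each confocal surface $\partial E_{S+tI}$, $t>0$. It equals $V_S(0):=V_S(0+)\le\infty$ on $E_S$, and

$$V_S'(t)=-\frac1{2|\partial B_1|\,v_S(t)},\qquad\text{with}\quad V_S(t)=\frac1{8\pi}\int_t^\infty\frac{ds}{v_S(s)}\quad\text{if }n=3. \tag{3.7}$$

For $n=3$ we also define the matrix

$$M(S)=\frac1{16\pi}\int_0^\infty g'(V_S(t))\int_t^\infty(S+sI)^{-1}\frac{ds}{v_S(s)}\,dt . \tag{3.8}$$

The level sets of $U^{\sigma_S}$ are ellipsoids, so any monotone function of this potential is a superposition of indicator functions of ellipsoids. This is why the control constraints do not destroy the ellipsoidal structure.

**Lemma 3.3** *There is a function $W_S\ge0$ such that $W_S-F_{\sigma_S}$ is a polynomial of degree at most two, $W_S=0$ on $E_S$, and*

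$$W_S(\xi)=o\big(\operatorname{dist}(\xi,E_S)^2\big)\quad\text{as }\operatorname{dist}(\xi,E_S)\to0. \tag{3.9}$$

*For $n=3$ the Hessian of this polynomial is $M(S)$, and $\operatorname{tr}M(S)=g(V_S(0))$. If $n=2$, or if $n=3$ and $d<V_S(0)<d+\Lambda$, then $W_S>0$ outside $E_S$.*

*Proof* For $t>0$ let

$$\Psi_t(\xi)=\frac{v_S(t)}4\int_t^\infty\big(\xi\cdot(S+sI)^{-1}\xi-1\big)^+\frac{ds}{v_S(s)} .$$

This function is convex and of class $C^1$, and it vanishes exactly on $E_{S+tI}$. For $\xi\notin E_S$ define $\tau=\tau(\xi)>0$ by $\xi\in\partial E_{S+\tau I}$. We have $\operatorname{tr}(S+sI)^{-1}=2v_S'/v_S$ and $(S+\tau I)^{-1}\xi\cdot\nabla\tau=2$. So for $\tau>t$,

$$\Delta\Psi_t=v_S(t)\Big(\int_t^\tau\frac{v_S'}{v_S^2}\,ds+\frac1{v_S(\tau)}\Big)=1 .$$

Convexity now gives $0\le D^2\Psi_t\le I$, and hence $\Psi_t\le\frac12\operatorname{dist}(\cdot,E_S)^2$.

The function $\beta(t)=-\frac d{dt}\hat g(V_S(t))$ is nonnegative and integrable near zero. Put

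$$W_S=\int_0^\infty\Psi_t\,\beta(t)\,dt .$$

Only $t<\tau(\xi)$ contributes, where we set $\tau=0$ on $E_S$. Therefore

$$\Delta W_S=\hat g(V_S(0))-\hat g(U^{\sigma_S}),\qquad 0\le W_S(\xi)\le\tfrac12\operatorname{dist}(\xi,E_S)^2\int_0^{\tau(\xi)}\beta\,dt .$$

This proves (3.9). The function $W_S-F_{\sigma_S}$ has the constant Laplacian $\hat g(V_S(0))$ and is $o(|\xi|^3)$ at infinity. It is thus a polynomial of degree at most two.

For $n=3$, monotone convergence gives $r^{-2}W_S(r\xi)\to\frac12\xi\cdot M(S)\xi$ as $r\to\infty$, whereas $F_{\sigma_S}$ grows subquadratically. This identifies the Hessian. In the cases listed last, $\beta>0$ near $t=0$, which gives the strict positivity. □

The next lemma identifies the limits of the multipliers. It requires no bound on the polynomials $Q_k$, which is essential for $n=2$.

**Lemma 3.4** *Let $\sigma_k\in\mathcal P$ be supported in $\bar B_L$ and converge weakly\* to a measure $\sigma$ that is not a Dirac measure. Let $W_k\ge0$ be continuous on $\bar B_{2L}$ and vanish on $\operatorname{supp}\sigma_k$. Suppose that $W_k-Q_k\to F_\sigma$ uniformly on $\bar B_{2L}$ for some polynomials $Q_k$ of degree at most two. Then*

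$$\hat g(U^\sigma)=\hat g(U^{\sigma_S})\quad\text{a.e.},\qquad\text{where } S=n\int\xi\xi^T\,d\sigma .$$

*Proof* Let $S_k=n\int\xi\xi^Td\sigma_k$, so that $S_k\to S$ and $E_{S_k}\subset B_{2L}$. The measures $\sigma_k$ and $\sigma_{S_k}$ have the same moments up to order two. Hence

$$0\ge\int W_k\,d(\sigma_k-\sigma_{S_k})=\int(W_k-Q_k)\,d(\sigma_k-\sigma_{S_k})\longrightarrow\int F_\sigma\,d(\sigma-\sigma_S).$$

The moments of $\sigma$ and $\sigma_S$ agree as well, so Lemma 3.3 gives

$$\int F_{\sigma_S}\,d(\sigma-\sigma_S)=\int W_S\,d\sigma\ge0 .$$

Subtract the two relations and apply (3.6). □

## 4 Convergence of the active sets

For compact sets $Z_\varepsilon$ we write $Z_\varepsilon\to E_S$ if

$$\sup_{\xi\in Z_\varepsilon}\operatorname{dist}(\xi,E_S)+\sup_{\xi\in\partial E_S}\operatorname{dist}(\xi,Z_\varepsilon)\to0 .$$

This implies Hausdorff convergence of the convex hulls, and of the sets themselves if $S$ is singular. It does not assert that the interior of $E_S$ is filled. For $d>0$, the hole in the control-active set is

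$$\mathcal I_\varepsilon=\{x\in B_R(x_0):u_\varepsilon(x)<u_b\}.$$

We abbreviate $m=m_\varepsilon$ and $\delta=\delta_\varepsilon$. Recall from Lemma 3.1 that $m$ is comparable to $\varepsilon$.

### 4.1 Three dimensions

**Theorem 4.1** *Let $n=3$, and let Assumptions 1 and 2 hold. There is exactly one symmetric matrix $S$ with*

$$S\ge0,\qquad H-M(S)\ge0,\qquad (H-M(S))\,S=0. \tag{4.1}$$

*It has rank at least two, and $d<V_S(0)\le d+\operatorname{tr}H$. As $\varepsilon\to0$, the following statements hold.*

*(i) $(K_\varepsilon-x_\varepsilon)/m\to E_S$, and $\sigma^m_\varepsilon$ converges weakly\* to $\sigma_S$.*

*(ii) $u_\varepsilon(x_\varepsilon+m\,\cdot)\to u_0(x_0)-(U^{\sigma_S}-d)^+$ in $L^2_{loc}(\mathbb R^3)$.*

*(iii) Let $d>0$, and let $E^*=E_{S+t^*I}$ be the confocal ellipsoid with $V_S(t^*)=d$. For each $\eta\in(0,1)$ and all small $\varepsilon$,*

$$(1-\eta)E^*\subset(\mathcal I_\varepsilon-x_\varepsilon)/m\subset(1+\eta)E^* .$$

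*In particular, $K_\varepsilon$ is disjoint from $\{u_\varepsilon=u_b\}$.*

*Proof* *Step 1: The scale.* We have $U_\varepsilon(x_\varepsilon+r\xi)=(m/r)\,U^{\sigma^r_\varepsilon}(\xi)$. For $r=\delta$, estimate (3.5) gives $|\mathcal N\psi_\varepsilon^\delta|\le Cm/\delta$ on $B_2$. Choose $a,b\in K_\varepsilon^\delta$ with $|a-b|\ge1$. By Lemma 3.2,

$$0\ge w^\delta_\varepsilon(a)+w^\delta_\varepsilon(b)-2w_\varepsilon^\delta\Big(\frac{a+b}2\Big)\ge\frac{\lambda_1}4-o(1)-\frac{Cm}\delta .$$

Thus $\delta\le Lm$ with a fixed $L$.

*Step 2: The limit measure.* Take $r=m$. Every sequence $\varepsilon\to0$ has a subsequence along which $\sigma_\varepsilon^m$ converges weakly\* to some $\sigma\in\mathcal P$. The potentials converge in $L^2_{loc}$, and (3.4) gives $U^\sigma\le d+\operatorname{tr}H$ a.e. In particular, $\sigma$ is not a Dirac measure.

Moreover, $\mathcal N\psi_\varepsilon^m\to F_\sigma$ locally uniformly. The affine functions in Lemma 3.2 are bounded, because $w_\varepsilon^m$ is nonnegative and has a zero in $\bar B_L$. Along a further subsequence,

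$$w_\varepsilon^m\to W=\ell+\tfrac12\xi\cdot H\xi+F_\sigma\quad\text{locally uniformly},$$

where $W\ge0$ and $W=0$ on $\operatorname{supp}\sigma$.

Lemma 3.4 provides a matrix $S$ with $g(U^{\sigma_S})=g(U^\sigma)\le\operatorname{tr}H<\Lambda$. Hence $V_S(0)\le d+\operatorname{tr}H$, which by (3.7) forces $\operatorname{rank}S\ge2$. If $V_S(0)\le d$, then $F_\sigma=0$. The function $W$ would be strictly convex and $\sigma$ would be a Dirac measure. So $V_S(0)>d$.

On the neighbourhood $\{U^{\sigma_S}>d\}$ of $E_S$ the two potentials agree a.e. The measures therefore agree there. Both have mass one, so $\sigma=\sigma_S$.

*Step 3: The matrix.* By Lemma 3.3, $W=Q+W_S$ with a polynomial $Q$ whose Hessian is $H-M(S)$. At each point of $\partial E_S$, the nonnegative function $W$ vanishes. By (3.9), $Q$ and $\nabla Q$ vanish there, and $D^2Q\ge0$. Consequently $Q=\frac12\xi\cdot(H-M(S))\xi$ vanishes on $E_S$. This proves (4.1) and shows that $\{W=0\}=E_S$.

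Let $S'$ be another solution of (4.1). The function $W'=\frac12\xi\cdot(H-M(S'))\xi+W_{S'}$ is nonnegative and vanishes on $E_{S'}$. Hence

$$\int(W-W')\,d(\sigma_S-\sigma_{S'})\le0 .$$

Up to an affine function, $W-W'$ equals $F_{\sigma_S}-F_{\sigma_{S'}}$. So (3.6) gives $g(U^{\sigma_S})=g(U^{\sigma_{S'}})$. As at the end of Step 2, $\sigma_{S'}=\sigma_S$, and thus $S'=S$.

The limit is therefore independent of the subsequence. Cluster points of $K_\varepsilon^m$ are zeros of $W$, and every point of $\operatorname{supp}\sigma_S$ is a limit of points of $K^m_\varepsilon$. This proves (i). Statement (ii) follows from $u_\varepsilon=P(f_\varepsilon-U_\varepsilon)$ and (3.3).

*Step 4: The hole.* A point of $B_R(x_0)$ lies in $\mathcal I_\varepsilon$ if and only if $U_\varepsilon>f_\varepsilon-u_b$ there. The right-hand side is at least $d/3$, so the rescaled holes are uniformly bounded. On bounded sets of $\xi$ it tends uniformly to $d$.

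Outside $(1+\eta)E^*$, the potentials $U^{\sigma_\varepsilon^m}$ converge uniformly by (i), and the supremum of their limit is less than $d$. If $\xi_\varepsilon\to\xi\in(1-\eta)E^*$, truncation of the kernel gives

$$\liminf U^{\sigma^m_\varepsilon}(\xi_\varepsilon)\ge U^{\sigma_S}(\xi)>d .$$

This proves both inclusions. The last claim holds because $E_S$ lies in the interior of $E^*$. □

**Remark 4.2** For $H=\lambda I$, the ellipsoids $E_S$ and $E^*$ are balls of radii $1/(4\pi(d+3\lambda))$ and $1/(4\pi d)$.

Flat ellipsoids also occur. For $d=0$, formula (3.8) at the solution of (4.1) becomes

$$M(S)=\frac1{16\pi}\int_0^\infty s\,(S+sI)^{-1}\frac{ds}{v_S(s)} .$$

Each eigenvalue of this matrix is at most $\frac12V_S(0)=\frac12\operatorname{tr}M(S)$, with equality exactly on $\ker S$. By (4.1), for $d=0$ the ellipsoid $E_S$ is flat if and only if $\lambda_3\ge\lambda_1+\lambda_2$.

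### 4.2 Two dimensions

**Theorem 4.3** *Let $n=2$, and let Assumptions 1 and 2 hold. As $\varepsilon\to0$, the following statements hold.*

*(i) The radius of the active set satisfies*

$$m\log(1/\delta)\to2\pi(d+2\lambda_1).$$

*On $\bar B_\delta(x_\varepsilon)\supset K_\varepsilon$ we have $u_\varepsilon=u_0(x_0)-2\lambda_1+o(1)$. In particular, $K_\varepsilon$ is disjoint from $\{u_\varepsilon=u_b\}$ for small $\varepsilon$.*

*(ii) If $d>0$, there are radii $\rho_\varepsilon$ with $m\log(1/\rho_\varepsilon)\to2\pi d$ such that, for each $\eta\in(0,1)$ and all small $\varepsilon$,*

$$B_{(1-\eta)\rho_\varepsilon}(x_\varepsilon)\subset\mathcal I_\varepsilon\subset B_{(1+\eta)\rho_\varepsilon}(x_\varepsilon).$$

*(iii) Every sequence $\varepsilon\to0$ has a subsequence along which $(K_\varepsilon-x_\varepsilon)/\delta\to E_S$ and $\sigma_\varepsilon^\delta\to\sigma_S$ weakly\*, for some $S$ with largest eigenvalue one. If $\lambda_1<\lambda_2$, the whole family converges. In this case $E_S=[-1,1]\times\{0\}$, and $\sigma_S$ is the arcsine distribution $dt/(\pi\sqrt{1-t^2})$.*

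*(iv) If $\lambda_1<\lambda_2$ and $y_d$ is Hölder continuous near $x_0$, then $K_\varepsilon$ is a single arc for small $\varepsilon$. It is a graph with Lipschitz constant $o(1)$ over an interval of length $(2+o(1))\delta$ in the $x_1$-axis.*

*Proof* *Step 1: The scale.* Let $\delta\le r\le R/4$ and $T_r=m\Phi(r)$. Then $U_\varepsilon(x_\varepsilon+r\xi)=T_r+mU^{\sigma_\varepsilon^r}(\xi)$. We compare $\psi^r_\varepsilon$ with the radial function

$$\bar\psi=\chi_{B_{R/r}}\,g_\varepsilon\big(T_r+m\min\{\Phi,0\}\big).$$

Since $\sigma_\varepsilon^r$ is supported in $\bar B_1$, (3.5) gives $\mathcal N(\psi_\varepsilon^r-\bar\psi)=O(m)$ on $B_2$. The function $\Phi*\bar\psi$ is radial, and its Laplacian is $-g_\varepsilon(T_r)+O(m)$ in $B_2$. Up to a constant, it thus equals $-\frac14g_\varepsilon(T_r)|\xi|^2+O(m)$ there. Lemma 3.2 becomes

$$w_\varepsilon^r(\xi)=\ell(\xi)+\tfrac12\xi\cdot\big(H_\varepsilon-\tfrac12g_\varepsilon(T_r)I\big)\xi+O(m+r^{1/2}),\qquad|\xi|\le2. \tag{4.2}$$

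Take $r=\delta$. Second differences of $w_\varepsilon^\delta$ with unit step, centred at a zero, are nonnegative. A second difference whose end points are zeros at distance at least one is nonpositive. Hence the smallest eigenvalue of the matrix in (4.2) tends to zero, that is, $g_\varepsilon(T_\delta)\to2\lambda_1$. Since $0<2\lambda_1<\Lambda$, we get $T_\delta\to d+2\lambda_1$. This is the first claim in (i).

*Step 2: The hole.* Let $d>0$. Define $\rho=\rho_\varepsilon$ by $m\Phi(\rho)=f_\varepsilon(x_\varepsilon)-u_b$, which tends to $d$. Then $\rho$ and $\delta/\rho$ are $O(e^{-c/m})$. For $s=|x-x_\varepsilon|$ we have

$$U_\varepsilon(x)\ge m\Phi(s+\delta),\qquad\text{and}\qquad U_\varepsilon(x)\le m\Phi(s-\delta)\ \text{ if }s>\delta. \tag{4.3}$$

On $\mathcal I_\varepsilon$ we have $U_\varepsilon>d/3$, so $s=O(e^{-c/m})$. By (3.3), $f_\varepsilon-u_b=m\Phi(\rho)+o(m)$ on $\mathcal I_\varepsilon\cup B_\rho(x_\varepsilon)$.

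By (4.3), the difference $U_\varepsilon-m\Phi(\rho)$ is at least $c_\eta m$ for $s\le(1-\eta)\rho$ and at most $-c_\eta m$ for $s\ge(1+\eta)\rho$, where $c_\eta>0$. This proves (ii).

*Step 3: An intermediate scale.* Let $d\ge0$ again. From now on, fix $r$ by $T_r=d+\lambda_1$. Both $r$ and $\delta/r$ are $O(e^{-c/m})$. By (3.4) and (4.3),

$$b_0-o(1)\le q_\varepsilon\le u_0(x_0)-\lambda_1+o(1)\quad\text{in }B_{2r}(x_\varepsilon).$$

Hence $u_\varepsilon=q_\varepsilon$ in this disc. Write

$$w_\varepsilon^r=z+m\,\Theta*\sigma_\varepsilon^r,\qquad\text{so that}\qquad\Delta z=(f_\varepsilon-y_\varepsilon)(x_\varepsilon+r\,\cdot)-T_r\quad\text{in }B_2. \tag{4.4}$$

By (4.2), the function $z-\ell-\frac12\xi\cdot(H-\frac{\lambda_1}2I)\xi$ tends to zero uniformly on $B_2$. By (3.3), its Laplacian tends to zero in $C^{0,1/2}(\bar B_2)$. Schauder's estimate yields

$$D^2z\to H-\tfrac{\lambda_1}2I\quad\text{in }C^{0,1/2}(\bar B_1). \tag{4.5}$$

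Since $D^2\Theta=-\frac12\Phi I+O(1)$, it follows that

$$D^2w_\varepsilon=H-\tfrac12(U_\varepsilon-d)I+o(1)\quad\text{a.e. in }B_r(x_\varepsilon). \tag{4.6}$$

Fix $\eta>0$, and suppose that $U_\varepsilon>d+2\lambda_1+\eta$ at a point of $K_\varepsilon$. For small $\varepsilon$, (P1) and (4.6) give $\partial_{11}w_\varepsilon\le-\eta/4$ near this point. This is impossible at a minimum. By (P2) we conclude that

$$U_\varepsilon\le d+2\lambda_1+o(1)\quad\text{in }\mathbb R^2. \tag{4.7}$$

On $\bar B_\delta(x_\varepsilon)$, the matching lower bound follows from (4.3). This completes the proof of (i).

*Step 4: The limit shape.* Let $\sigma_\varepsilon^\delta\to\sigma$ weakly\* along a subsequence. Rescaling $\Theta$ changes it by a multiple of $|x|^2$. Taylor expansion of $z$ in (4.4), together with (4.5), therefore gives polynomials $Q_\varepsilon$ of degree at most two with

$$m^{-1}w_\varepsilon^\delta=Q_\varepsilon+\Theta*\sigma_\varepsilon^\delta+O\big(m^{-1}(\delta/r)^{1/2}\big)=Q_\varepsilon+F_\sigma+o(1)\quad\text{on }\bar B_2 .$$

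Suppose that $a_\varepsilon,b_\varepsilon\in K_\varepsilon^\delta$ converge to points $a\ne b$. The polynomials $t\mapsto Q_\varepsilon(a_\varepsilon+t(b_\varepsilon-a_\varepsilon))$ are bounded at $t=0,1$ and bounded below at $t=\pm\frac12$. Their coefficients are thus bounded. A cluster point $Q$ satisfies

$$Q(t)+F_\sigma(a+t(b-a))\ge0\ \text{ on }[-\tfrac12,\tfrac32],\quad\text{with equality at }t=0,1. \tag{4.8}$$

If $\sigma$ were a Dirac measure, we could take $a=0$ and $|b|=1$. Then $Q(0)=Q'(0)=0$, and the term $t^2\log|t|$ in $F_\sigma=\Theta$ would contradict (4.8). So Lemma 3.4 applies and gives $\sigma=\sigma_S$.

After changing $Q$, we may replace $F_\sigma$ by $W_S$ in (4.8). Let $b$ be any cluster point of $K_\varepsilon^\delta$, and choose $a\in\operatorname{supp}\sigma_S$ with $a\ne b$. By (3.9), $Q(t)$ is a nonnegative multiple of $t^2$. Equality at $t=1$ gives $W_S(b)=0$, so $b\in E_S$. Hence $K_\varepsilon^\delta\to E_S$. The largest semi-axis is one by the definition of $\delta$.

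Now let $\lambda_1<\lambda_2$. By (4.6) and (4.7), $w:=w_\varepsilon^r$ is of class $C^{1,1}$ in $B_1$, with

$$\partial_{22}w\ge\tfrac12(\lambda_2-\lambda_1),\qquad\partial_{12}w=o(1).$$

Consider the axis-parallel square of side one centred at a point of $K^r_\varepsilon$. In this square, $\{\partial_2w=0\}$ is a graph $\xi_2=\gamma(\xi_1)$ with Lipschitz constant $o(1)$, and it contains $K_\varepsilon^r$. Therefore $S=e_1e_1^T$, which proves (iii).

*Step 5: Connectedness.* From (4.4) and the equations for $f_\varepsilon$ and $y_\varepsilon$ we obtain

$$\Delta^2z=r^2k(x_\varepsilon+r\,\cdot)-2r^2mU^{\sigma_\varepsilon^r},\qquad k=2f_\varepsilon-y_\varepsilon-\alpha^{-1}(y_d-y_\varepsilon)-2T_r .$$

Under the hypothesis of (iv), $k$ is bounded in a fixed Hölder space. Choose $\Theta_1=|x|^4(c_1\log|x|+c_2)$ with $\Delta\Theta_1=\Theta$. Then

$$w=z_1+m\,(\Theta+2r^2\Theta_1)*\sigma_\varepsilon^r,\qquad\Delta^2z_1=r^2k(x_\varepsilon+r\,\cdot).$$

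Up to an affine function, $z_1$ is uniformly bounded on $B_2$. The interior Schauder estimate for $\Delta^2$ gives $z_1\in C^4(B_1)$ and $|D^4z_1|\le C$.

The tensor $D^4\Theta$ is homogeneous of degree $-2$, and $\partial_1^4\Theta(te_1)=-1/(4\pi t^2)$. Also $|D^4\Theta_1(x)|\le C|x|^{-2}$ for $|x|\le2$. If $x/|x|$ is close to $\pm e_1$ and the vector $\mathbf t$ is close to $e_1$, it follows that

$$D^4(\Theta+2r^2\Theta_1)(x)[\mathbf t,\mathbf t,\mathbf t,\mathbf t]\le-\frac1{8\pi|x|^2}\qquad(0<|x|\le2). \tag{4.9}$$

Suppose that the projection of $K^r_\varepsilon$ to the $\xi_1$-axis has a gap $(t_1,t_2)$ whose end points belong to the projection. On this gap $\gamma$ is of class $C^3$. Put $\phi(t)=w(t,\gamma(t))$ and $\mathbf t=(1,\gamma'(t))$.

The point $(t,\gamma(t))$ and the support of $\sigma^r_\varepsilon$ lie on the same almost horizontal graph, at distance at most $3\delta/r$. So (4.9) gives

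$$D^4w[\mathbf t,\mathbf t,\mathbf t,\mathbf t]\le C-\frac m{72\pi}\Big(\frac r\delta\Big)^2<0$$

for small $\varepsilon$, independently of the gap.

Differentiating $\partial_2w(t,\gamma(t))=0$ twice, we find

$$D^2w[\mathbf t,e_2]=0,\qquad\gamma''=-\frac{D^3w[\mathbf t,\mathbf t,e_2]}{\partial_{22}w}.$$

Hence $\phi'=\partial_1w$, $\phi''=D^2w[\mathbf t,\mathbf t]$, $\phi'''=D^3w[\mathbf t,\mathbf t,\mathbf t]$, and

$$\phi''''=D^4w[\mathbf t,\mathbf t,\mathbf t,\mathbf t]-\frac{3\,\big(D^3w[\mathbf t,\mathbf t,e_2]\big)^2}{\partial_{22}w}<0 .$$

Thus $\phi''$ is concave on the gap. On the other hand, $\phi>0$ there, and $\phi=\phi'=0$ at both ends. By the mean value theorem, $\phi''$ takes a positive, a negative and a positive value, in this order. This contradicts concavity.

There is therefore no gap. The length of the interval follows from (iii). □

We now compare these theorems with earlier work. Without control constraints, the problem is a fourth order obstacle problem, and for $n=2$ it is closely related to a plate in contact with a punch. Galin [13] constructed a solution with an elliptic contact region for a paraboloidal punch. Building on this, Argatov [2] determined the position, size and orientation of a small elliptic contact patch by matched asymptotic expansions. The idea that ellipses describe the onset of planar contact is due to these authors. To our knowledge, their arguments do not include a convergence proof. Theorem 4.3 makes no assumption on the shape of the active set, proves that it is a single arc in case (iv), and allows bounds on $Ay$. We know of no earlier counterpart of the hole or of Theorem 4.1.

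Ellipsoids are also known to be the compact contact sets of global solutions of the classical obstacle problem [9, 12] and, under a growth condition, of the thin obstacle problem [10]. The functions $\Psi_t$ in Lemma 3.3 are these classical solutions. Minimizers of several Riesz energies with quadratic confinement are supported on ellipsoids as well [11]. There the potential depends linearly on the measure. In Theorem 4.1 the dependence is nonlinear, and the confocal superposition in Lemma 3.3 deals with this.

## 5 The discretized problem

Let $n=2$. We use the discretization of [17] on a shape-regular, quasi-uniform family of triangulations. The states lie in the space $V_h\subset H_0^1(\Omega)$ of linear elements, and the state constraints are imposed at the nodes. The control space $U_h$ is $L^2(\Omega)$, the space of piecewise constants, or the space of continuous piecewise linear functions.

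Let $G_h$ be the discrete solution operator. The discrete solution $(y_h,u_h)$ satisfies

$$(u_h-q_h,v_h-u_h)\ge0\quad\forall v_h\in U_h\cap U_{ad},\qquad q_h=G_h\big(\alpha^{-1}(y_d-y_h)+\nu_{a,h}-\nu_{b,h}\big), \tag{5.1}$$

with nonnegative measures supported at the active nodes.

We use two standard estimates. The first is $\|(G-G_h)v\|_{L^\infty}\le Ch\|v\|_{L^2}$, see [8]. By duality, $G-G_h$ then has norm $O(h)$ from measures to $L^2(\Omega)$.

The second is the interior estimate of Schatz and Wahlbin [18, Theorem 5.1]. Let $I_h$ be the nodal interpolation and $v_h\in V_h$. If $v-v_h$ is Galerkin orthogonal to all functions of $V_h$ supported in $B_{3R}(x_0)$, then

$$\|v-v_h\|_{L^\infty(B_{2R}(x_0))}\le C\big(|\log h|\,\|v-I_hv\|_{L^\infty(B_{3R}(x_0))}+\|v-v_h\|_{L^2(B_{3R}(x_0))}\big). \tag{5.2}$$

**Theorem 5.1** *Let $n=2$ and $d>0$, and let Assumptions 1 and 2 hold. Put $c_0=\liminf_{\varepsilon\to0}\varepsilon|\log\rho_\varepsilon|$, which is positive. Suppose that $\varepsilon$ and $h$ tend to zero with*

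$$h=o(\varepsilon^2),\qquad\limsup\varepsilon|\log h|<c_0 .$$

*Then eventually $\nu_{b,h}\neq0$, and $u_h=u_b$ on a fixed disc about $x_0$ that contains $\{y_h=y_b\}$. Moreover,*

$$\|u_h-u_\varepsilon\|_{L^2(\Omega)}\to0,\qquad\liminf\|u_h-u_\varepsilon\|_{L^\infty(\Omega)}\ge2\lambda_1 .$$

*Proof* By Lemma 3.1 and Theorem 4.3(ii), $c_0=2\pi d/\bar\kappa$, where $\bar\kappa=\limsup m_\varepsilon/\varepsilon\in(0,\infty)$.

*Step 1: The discrete mass.* According to the choice of $U_h$, let $\Pi_h$ be the identity, the $L^2$-projection, or the quasi-interpolation $\sum_i\frac{(\cdot,\varphi_i)}{(1,\varphi_i)}\varphi_i$ with all nodal basis functions $\varphi_i$, cf. [5]. In each case $\Pi_h$ is a self-adjoint contraction in $L^2(\Omega)$, preserves $U_{ad}$, and converges strongly to the identity. It also satisfies $\|v-\Pi_hv\|_{L^1}\le Ch\|\nabla v\|_{L^1}$. Applying this to the Green's function gives $\|G(u-\Pi_hu)\|_{L^\infty}\le Ch$ for $u\in U_{ad}$.

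Hence $(1-Ch)\Pi_hu_\varepsilon$ is feasible for the discrete problem, and $(1-Ch)u_h$ is feasible for the continuous one. The optimal values thus differ by $O(h)$, uniformly for $0\le\varepsilon\le b_0/2$. By (3.1), $u_h\to u_0$ in $L^2(\Omega)$. So $y_h\to y_0$ uniformly, and $\{y_h=y_b\}$ shrinks to $x_0$.

Let $m_h=\nu_{b,h}(\Omega)$. Inequality (3.2) and its discrete analogue give, for fixed $\eta>0$,

$$m_h\varepsilon\ge\vartheta(\varepsilon)-Ch>0,\qquad m_h\le m_{(1+\eta)\varepsilon}+\frac{Ch}{\eta\varepsilon}.$$

Therefore $\nu_{b,h}\ne0$ and $\limsup m_h/\varepsilon\le\bar\kappa$.

*Step 2: The regular part of $q_h$.* Write $q_h=f_h-G_h\nu_{b,h}$, and put

$$f^h=G\big(\alpha^{-1}(y_d-y_h)+\nu_{a,h}\big).$$

As in Lemma 3.1, the measures $\nu_{a,h}$ are bounded. So $\|f^h-f_h\|_{L^2}\le Ch$. Testing (5.1) with $\Pi_hv$, $v\in U_{ad}$, shows that their weak\* cluster points satisfy (2.1) for $\varepsilon=0$. By Lemma 2.2, $f^h\to q_0$ in $L^2(\Omega)$.

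Since $\nu_{a,h}$ eventually vanishes on $B_{4R}(x_0)$, this convergence also holds in $H^2_{loc}(B_{4R}(x_0))$. Now (5.2) shows that $f_h\to q_0$ uniformly on $B_{2R}(x_0)$.

*Step 3: The singular part of $q_h$.* Let $x\in B_{2R}(x_0)$, and extend $v_h\in V_h$ by zero. By an inverse estimate, $v_h(x)$ differs from the mean of $v_h$ over $\partial B_h(x)$ by at most $C\|\nabla v_h\|_{L^2}$. Radial integration bounds this mean by $\big(\frac1{2\pi}\log\frac{\operatorname{diam}\Omega}h\big)^{1/2}\|\nabla v_h\|_{L^2}$.

The discrete Green's function with pole $x$ therefore has squared energy norm at most $(1+o(1))|\log h|/(2\pi)$. By the Cauchy–Schwarz inequality,

$$G_h\nu_{b,h}\le(1+o(1))\frac{m_h|\log h|}{2\pi}\le d-\eta\quad\text{on }B_{2R}(x_0)$$

eventually, for some fixed $\eta>0$.

Since $q_0(x_0)=u_b+d$, Steps 2 and 3 give $q_h>u_b\ge u_h$ on a fixed disc about $x_0$. By (5.1), $u_h$ cannot be increased within $U_h\cap U_{ad}$ by a nonnegative function supported in this disc. Hence $u_h=u_b$ on the concentric disc of half the radius. The lower bound for the maximum norm follows from Theorem 4.3(i). □

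**Remark 5.2** If $y_0>y_a$, then $\varepsilon|\log\rho_\varepsilon|\to2\pi d/\kappa$. The second condition on $h$ then says that $h\ge\rho_\varepsilon^\theta$ for some fixed $\theta<1$.

The discrete solutions in Theorem 5.1 have exactly the configuration that Theorem 2.3 excludes for the undiscretized problem. This is consistent with the error bounds of [17], which measure the control in $L^2(\Omega)$. Theorem 2.3 applies to Example 2 of [17] as it stands. We have not verified that this particular example satisfies Assumption 2 or lies in the asymptotic range of Sects. 4 and 5.

## 6 Conclusion

For constant bounds as in Assumption 1, we determined the size and limit shape of the active set when a state constraint becomes active at a unique nondegenerate maximum. If the control constraint is strictly active there, the two active sets are not nested. A hole separates them. It is asymptotically a confocal ellipsoid in three dimensions and an exponentially small disc in two, where quasi-uniform meshes miss it over a wide range of mesh sizes.

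Two questions remain open: whether the active set fills the interior of a solid limit ellipsoid, and whether the planar limit ellipse is unique when $\lambda_1=\lambda_2$.
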